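# Asymptotic Analysis of Sums and Integrals of Quasiconvex Functions with Applications in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** For a lower semicontinuous quasiconvex function on $\mathbb R^n$, the behavior along rays decides whether the set of minimizers is nonempty and compact. We extend this criterion to sums and integrals of nonnegative quasiconvex functions, and of finite minima of them, on a convex feasible set. When such a sum or integral is lower semicontinuous, a condition on rays holds if and only if the set of minimizers is nonempty and compact and stays so under uniformly small lower semicontinuous perturbations. The stability requirement is redundant when the sublevel sets are connected, and in particular in the quasiconvex case. Our tool is a family of limits of order at most $n$ which commute with the integral. With neither semicontinuity nor any condition at infinity, one of these limits equals the infimum, and along every minimizing sequence the integrand has a subsequence converging in $L^1$. We also characterize closedness of the associated upper image in $L^1$.

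**Keywords** Quasiconvexity · Asymptotic functions · Higher order asymptotic analysis · Integral functions · Nonconvex optimization

**Mathematics Subject Classification** 90C26 · 90C30 · 49J45

## 1 Introduction

A minimization problem on an unbounded set may have no solution because its minimizing sequences escape to infinity. For a convex function such an escape can be detected along rays, and this is the basis of the classical existence theory [1,2]. For a general function rays are not enough: a minimizing sequence may follow a parabola which every ray leaves.

Flores-Bazán, Hadjisavvas, Lara and Montenegro [3, Theorem 3.3] used first and second order asymptotic functions to characterize nonemptiness and compactness of the set of minimizers of a lower semicontinuous (lsc) quasiconvex function; see also [4, Theorem 4.7]. Further asymptotic functions were proposed in [5–7]. Stability under linear perturbations is studied in [8], and [9] gives a sufficient condition for $e$-quasiconvex functions. Quasiconvexity, however, is lost under addition. An expected quasiconvex loss, or the probability of violating a random convex constraint, may have disconnected sublevel sets and infinitely many local minima. We know of no earlier necessary and sufficient condition along rays for such problems.

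Here we treat the functions
$$f(x)=\int_\Omega\ \min_{1\le l\le p}h_l(\omega,x)\,d\mu(\omega),\qquad x\in K,$$
where $K\subseteq\mathbb R^n$ is a convex Borel set, and each $h_l$ is nonnegative, jointly measurable, quasiconvex in $x$ and integrable in $\omega$. The precise setting is assumption (H) below.

Section 2 recalls the quasiconvex theory, introduces limits of higher order, and proves that they commute with the integral. In passing, it answers negatively the question, left open in [3], of whether the usual asymptotic function inherits quasiconvexity.

Section 3 contains three applications. First, for lsc $f$, we characterize by rays the nonemptiness and compactness of the solution set together with its stability under uniformly small lsc perturbations. This is our main result, Theorem 3.2, and it contains [3, Theorem 3.3]. Second, we describe all minimizing sequences, whether or not the criterion holds. Third, we obtain closedness results in $L^1$, one of which contains [3, Theorem 3.1].

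## 2 Preliminaries and Basic Definitions

We write $\operatorname{co}$ for the convex hull, $\operatorname{cl}$ for the closure, and $\operatorname{int}_V$ for the interior relative to a subspace $V$. A cone is a set closed under multiplication by positive numbers; it need not contain $0$. We put $\mathbb N=\{1,2,\dots\}$, $a^+=\max\{a,0\}$, $\inf\emptyset=+\infty$ and $S_\lambda(\varphi)=\{x:\varphi(x)\le\lambda\}$.

### 2.1 Asymptotic Functions: The Quasiconvex Case

Let $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper. Its asymptotic function is $\varphi^\infty(u)=\liminf_{t\to+\infty,\,v\to u}\varphi(tv)/t$. When $\varphi^\infty(u)=0$, the second order asymptotic function of [3] satisfies
$$\varphi_q^{\infty2}(u;u)=\sup_{x\in\operatorname{dom}\varphi,\ s>0}\ \inf_{t>0}\frac{\varphi(x+(s+t)u)-\varphi(x)}{s}.$$
The three conditions in [3, Theorem 3.3] can be merged as follows.

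**Theorem 2.1** ([3]) *Let $\varphi$ be proper, lsc and quasiconvex. Then $\operatorname{argmin}\varphi$ is nonempty and compact if and only if, for every $u\ne0$,*
$$\varphi^\infty(u)>0\qquad\text{or}\qquad\big[\varphi^\infty(u)=0\ \text{ and }\ \varphi_q^{\infty2}(u;u)>0\big].\tag{1}$$

We shall work with
$$\varphi^{qx}(u):=\inf_{x\in\mathbb R^n}\ \sup_{t\ge0}\varphi(x+tu).$$
For lsc quasiconvex $\varphi$ this is the asymptotic function of Hadjisavvas, Lara and Martínez-Legaz [5], who also used it to characterize nonempty compact solution sets. We take the formula as the definition for every $\varphi$.

The function $\varphi^\infty$ is less suitable, because it does not even retain quasiconvexity. This answers the question in [3, Sect. 4].

*Example 2.1* Let $a_k=k!$. For $k\ge2$ and $t\in\,]a_{k-1},a_{k+1}]$, put $\theta_1(t)=a_k$ if $k$ is even and $\theta_2(t)=a_k$ if $k$ is odd. Put $\theta_1(t)=0$ for $t\le1$ and $\theta_2(t)=0$ for $t\le2$. Both functions are nondecreasing and lsc, so $\varphi(x)=\max\{\theta_1(x_1),\theta_2(x_2)\}$ is lsc and quasiconvex on $\mathbb R^2$. Since $a_k/a_{k+1}\to0$, we have $\varphi^\infty(1,0)=\varphi^\infty(0,1)=0$. On the other hand, $\max\{\theta_1(t),\theta_2(t)\}\ge t$ for $t>2$. Hence $\varphi^\infty(\frac12,\frac12)\ge\frac12$.

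### 2.2 Frames and Limits of Higher Order

Splitting a sequence into successively slower directions is a known device. Two directions are used in [10]. Arbitrarily many are used in the astral space of Dudík, Schapire and Telgarsky [11], which is the closest precedent for our construction, and the same lexicographic structure describes hemispaces [12]. We apply the device in homogeneous coordinates, so that it also records how a sequence approaches a finite point. This allows us to dispense with semicontinuity.

For $x\in\mathbb R^n$ and $A\subseteq\mathbb R^n$, let $\hat x=(x,1)$ and $\hat A=\{\tau\hat x:\tau>0,\ x\in A\}$. For $\varphi:\mathbb R^n\to[0,+\infty]$, let $\hat\varphi(\tau\hat x)=\varphi(x)$ for $\tau>0$, and $\hat\varphi=+\infty$ elsewhere in $\mathbb R^{n+1}$. If $A$ is convex, so is $\hat A$; if $\varphi$ is quasiconvex, so is $\hat\varphi$.

**Definition 2.1** A *frame of order* $r$, where $0\le r\le n$, is an orthonormal list $W=(w_0,\dots,w_r)$ in $\mathbb R^{n+1}$. For $k\in\mathbb N$ we set
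$$\Gamma_k(W):=\Big\{\sum_{i=0}^r\tau_iw_i:\ \tau_r>0,\ \ \tau_{i-1}>k\tau_i\ \text{ for }1\le i\le r\Big\},\qquad P_k(W):=\{x:\hat x\in\Gamma_k(W)\}.$$
A set *reaches* $W$ if it meets every $P_k(W)$. The *lower limit* of $\varphi$ at $W$ is
$$\varphi^W:=\sup_{k}\ \inf_{x\in P_k(W)}\varphi(x).$$

The sets $P_k(W)$ decrease with $k$. Each is a relatively open polyhedron, possibly empty: it is given by finitely many affine equations and strict affine inequalities. Moreover,
$$x_k\in P_k(W)\ \text{ for all }k\quad\Longrightarrow\quad \hat x_k/\|\hat x_k\|\to w_0.\tag{2}$$
In particular, some $P_k(W)$ is bounded unless $w_0$ has the form $(u,0)$.

The first lemma is a compactness property.

**Lemma 2.1** *The following assertions hold:*

(a) *If a number $k(W)\in\mathbb N$ is chosen for each frame $W$, then finitely many of the sets $P_{k(W)}(W)$ cover $\mathbb R^n$.*

(b) *Every sequence in $\mathbb R^n$ has a subsequence $\{x_k\}$ such that, for some frame $W$, $x_k\in P_k(W)$ for all $k$.*

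*Proof* (a) Frames and the cones $\Gamma_k$ make sense in any Euclidean space $E$. We show by induction on $\dim E$ that finitely many cones $\Gamma_{k(W)}(W)$ cover $E\setminus\{0\}$. This is clear if $\dim E=1$.

Let $\dim E>1$ and fix a unit vector $w$. By induction, there are frames $W_1,\dots,W_N$ of $w^\perp$ such that the cones $\Gamma_{k_i}(W_i)$, with $k_i=k((w,W_i))$, cover $w^\perp\setminus\{0\}$. Put $M=\max_ik_i$ and
$$O_w=\{\tau w+v:\ v\perp w,\ \tau>M\|v\|\}.$$
Take $\tau w+v\in O_w$. If $v=0$, this point belongs to the cone of the frame $(w)$. Otherwise $v\in\Gamma_{k_i}(W_i)$ for some $i$. The first coordinate of $v$ in $W_i$ is at most $\|v\|$, so $\tau w+v\in\Gamma_{k_i}((w,W_i))$.

Thus each $O_w$ is covered by finitely many of the chosen cones. Since $O_w$ is an open cone containing $w$, compactness of the unit sphere completes the induction.

(b) By (a), there is a frame $W$ such that each $P_k(W)$ contains the terms of the sequence for infinitely many indices. Choose the subsequence accordingly. □

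Given $W$, we write $V=\operatorname{span}W$ and $V_j=\operatorname{span}\{w_0,\dots,w_{j-1}\}$, so that $V_0=\{0\}$ and $V_{r+1}=V$.

**Lemma 2.2** *Let $A\subseteq\mathbb R^n$ be convex and reach $W$. Then $D(A):=\operatorname{int}_V(\hat A\cap V)$ is a nonempty convex cone, and*
$$D(A)+V_j+\mathbb R_+w_j=D(A)+V_j,\qquad 0\le j\le r.$$

*Proof* Choose $y_k=\sum_i\tau_{i,k}w_i\in\hat A\cap\Gamma_k(W)$. Let $\ell$ be a nonzero linear functional on $V$, and let $i$ be the first index with $\ell(w_i)\ne0$. Then $\ell(y_k)/\tau_{i,k}\to\ell(w_i)\neq0$. Hence the convex cone $\hat A\cap V$ lies in no proper subspace of $V$. It therefore has nonempty interior in $V$, and it is contained in $\operatorname{cl}D(A)$.

Next,
$$\frac{y_k}{\tau_{j,k}}-\sum_{i<j}\frac{\tau_{i,k}}{\tau_{j,k}}w_i\to w_j,$$
so $w_j$ belongs to the closure of $E:=D(A)+V_j$. As $E$ is a convex cone which is open in $V$, we have $E+\operatorname{cl}E\subseteq E$. □

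For a quasiconvex function, the lower limit at a frame of order $r$ reduces to $r$ limits along lines.

**Proposition 2.1** *If $\varphi:\mathbb R^n\to[0,+\infty]$ is quasiconvex, then*
$$\varphi^W=\lim_{\sigma_{r-1}\to+\infty}\cdots\lim_{\sigma_0\to+\infty}\hat\varphi(\sigma_0w_0+\dots+\sigma_{r-1}w_{r-1}+w_r).\tag{3}$$

*Proof* Put $\varphi_0=\hat\varphi$ and $\varphi_{j+1}(y)=\lim_{\sigma\to+\infty}\varphi_j(y+\sigma w_j)$. These limits exist, because a quasiconvex function of one variable is eventually monotone and pointwise limits preserve quasiconvexity. The right side of (3) is $\varphi_r(w_r)$. Since $\hat\varphi\ge\inf_{P_k(W)}\varphi$ on $\Gamma_k(W)$ for every $k$, we have $\varphi_r(w_r)\ge\varphi^W$.

Now let $\lambda>\varphi^W$. The convex set $A=\{\varphi<\lambda\}$ reaches $W$. By Lemma 2.2, if $y\in D(A)+V_{j+1}$, then $y+\sigma w_j\in D(A)+V_j$ for all large $\sigma$. By induction, $\varphi_j\le\lambda$ on $D(A)+V_j$. Taking $j=r$ and $y=0$ in the preceding implication gives $w_r\in D(A)+V_r$. Hence $\varphi_r(w_r)\le\lambda$. □

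For example, $W=(\hat x/\|\hat x\|)$ gives $\varphi^W=\varphi(x)$. If $u$ is a unit vector orthogonal to $x$, then $W=((u,0),\hat x/\|\hat x\|)$ gives $\varphi^W=\lim_{t\to+\infty}\varphi(x+tu)$.

### 2.3 Limits of Higher Order: The Integral Case

We use the following assumption.

**(H)** $(\Omega,\mathcal A,\mu)$ is a complete $\sigma$-finite measure space with $\mu\ne0$, and $K\subseteq\mathbb R^n$ is a nonempty convex Borel set. The functions $h_1,\dots,h_p:\Omega\times K\to[0,+\infty]$ are measurable for the product of $\mathcal A$ and the Borel $\sigma$-algebra. For each $l$, $h_l(\omega,\cdot)$ is quasiconvex for all $\omega$, and $h_l(\cdot,x)$ is integrable for all $x\in K$.

We extend each $h_l$ by $+\infty$ outside $K$, and put
$$h:=\min_{1\le l\le p}h_l,\qquad f(x):=\int h(\omega,x)\,d\mu(\omega),\qquad \alpha:=\inf f.$$
Finite and countable sums correspond to the counting measure. An integrable lower bound $h_l(\omega,x)\ge\beta(\omega)$ can be reduced to (H) by subtracting $\beta$. By Fatou's lemma, $f$ is lsc if $K$ is closed and all the $h_l(\omega,\cdot)$ are lsc.

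For a frame $W$, let
$$g_k^W(\omega):=\inf_{x\in P_k(W)}h(\omega,x),\qquad h^W(\omega):=\sup_kg_k^W(\omega).$$
These functions are measurable by the projection theorem: over a complete $\sigma$-finite space, the projection onto $\Omega$ of a product measurable subset of $\Omega\times\mathbb R^n$ belongs to $\mathcal A$ [13, Theorem III.23]. The same applies to each $h_l$. We have $h^W=\min_lh_l^W$, so $h^W(\omega)$ is also given by the iterated limit (3).

The next result says that Fatou's inequality is an equality at every frame. No integrable majorant is assumed; quasiconvexity supplies one.

**Theorem 2.2** *Assume* (H), *and let $W$ be a frame. Then:*

(a) $f^W=\int h^W d\mu$.

(b) *If this number is finite, then for all $\varepsilon>0$ and $k\in\mathbb N$ there are $x\in K\cap P_k(W)$ and $G\in L^1$ such that $\max\{h(\cdot,x),h^W\}\le G$ and $\int G\,d\mu<\int h^Wd\mu+\varepsilon$.*

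(c) *If $w_0=(u,0)$, then $f^{qx}(u)\le f^W$.*

*Proof* Put $z=h^W$. Since $\int g_k^Wd\mu\le\inf_{P_k(W)}f$, monotone convergence gives $\int z\,d\mu\le f^W$. So we may assume that $z$ is integrable. Then $K$ reaches $W$.

Fix $k$ and $\varepsilon$, and let $C=K\cap P_k(W)$. This convex set also reaches $W$; put $D=D(C)$. Let $l(\omega)$ be the least index with $h_l^W(\omega)=z(\omega)$. Define $\psi(\omega,x)=h_{l(\omega)}(\omega,x)$ for $x\in C$, and $\psi(\omega,x)=+\infty$ otherwise. Then $\psi\ge h$, and $\psi(\omega,\cdot)$ is quasiconvex with lower limit $z(\omega)$ at $W$. For $x\in C$, the function $\psi(\cdot,x)\le\sum_lh_l(\cdot,x)$ is integrable.

For $\lambda>z(\omega)$, the convex set $\{\psi(\omega,\cdot)<\lambda\}$ reaches $W$. Let $D_\lambda(\omega)$ be the cone which Lemma 2.2 associates with it. For $y\in V$ and $0\le j\le r+1$, define
$$G_j(\omega,y):=\inf\{\lambda>z(\omega):\ y\in D_\lambda(\omega)+V_j\}.$$
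The function $G_j(\omega,\cdot)$ is invariant under translations by $V_j$, and
$$G_0\ge G_1\ge\dots\ge G_{r+1}=z,\qquad G_0(\omega,y)\ge\hat\psi(\omega,y).$$
By Lemma 2.2, $\sigma\mapsto G_j(\omega,y+\sigma w_j)$ is nonincreasing on $\mathbb R$. Since $V_{j+1}=V_j+\mathbb Rw_j$, it follows that
$$G_j(\omega,y+\sigma w_j)\downarrow G_{j+1}(\omega,y)\quad\text{as }\sigma\to+\infty,\qquad 0\le j\le r.\tag{4}$$

We now check measurability and integrability. Let $Q$ be a countable dense subset of $V$. A point $y$ is interior to a convex subset of $V$ exactly when that subset contains a finite set $\Delta\subseteq Q$ with $y\in\operatorname{int}_V\operatorname{co}\Delta$. Therefore
$$G_0(\omega,y)=\max\Big\{z(\omega),\ \inf_\Delta\max_{v\in\Delta}\hat\psi(\omega,v)\Big\},$$
where $\Delta$ runs over the countably many finite subsets of $Q$ with $y\in\operatorname{int}_V\operatorname{co}\Delta$. Thus $G_0(\cdot,y)$ is measurable, and by (4) so is every $G_j(\cdot,y)$. If $y\in D$, one such $\Delta$ lies in $\hat C$. Hence $G_0(\cdot,y)\le z+\sum_{v\in\Delta}\hat\psi(\cdot,v)$ is integrable for $y\in D$.

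Put $I_j=\inf_{y\in D}\int G_j(\cdot,y)\,d\mu$. Let $y\in D$, $\sigma\ge0$ and $j\le r$. Lemma 2.2, applied to $C$, gives $y+\sigma w_j\in D+V_j$. By the invariance of $G_j$,
$$\int G_j(\cdot,y+\sigma w_j)\,d\mu\ge I_j.$$
These integrands are dominated by $G_0(\cdot,y)$. Letting $\sigma\to+\infty$ and using (4), we get $\int G_{j+1}(\cdot,y)\,d\mu\ge I_j$. Consequently
$$I_0\le I_1\le\dots\le I_{r+1}=\int z\,d\mu.$$

Choose $y\in D$ such that $G:=G_0(\cdot,y)$ satisfies $\int G\,d\mu<\int z\,d\mu+\varepsilon$. Write $y=\tau\hat x$ with $\tau>0$ and $x\in C$. Then $h(\cdot,x)\le G$ and $z\le G$, which is (b). Since $k$ and $\varepsilon$ are arbitrary, (a) follows.

Finally, let $w_0=(u,0)$. For $t\ge0$,
$$h(\omega,x+tu)\le\hat\psi(\omega,y+t\tau w_0)\le G_0(\omega,y+t\tau w_0)\le G(\omega).$$
Thus $f^{qx}(u)\le f^W+\varepsilon$, and (c) follows. □

## 3 Some Applications

We apply Theorem 2.2 in turn to the solution set, to minimizing sequences, and to closedness of images.

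### 3.1 Characterizing Nonemptiness and Compactness of the Solution Set Beyond Quasiconvexity

The argument of [3] joins a fixed point to the terms of a minimizing sequence by segments, which remain in a sublevel set. Under (H) the sublevel sets need not contain these segments. Nevertheless, no escape to infinity does better than the rays. In part (c) below, the idea of integrating infima over neighborhoods and extracting a finite cover is taken from Wald [14].

**Theorem 3.1** *Assume* (H). *For every $u\ne0$,*
$$\liminf_{t\to+\infty,\ v\to u}f(tv)=f^{qx}(u)=\inf_{x:\ x+\mathbb R_+u\subseteq K}\ \int\lim_{t\to+\infty}h(\omega,x+tu)\,d\mu(\omega).\tag{5}$$
*Moreover, for $\lambda\in\mathbb R$ the following assertions are equivalent:*

(a) $f^{qx}(u)>\lambda$ *for all $u\ne0$;*

(b) *$S_{\lambda'}(f)$ is bounded for some $\lambda'>\lambda$;*

(c) *the complement of some ball is covered by finitely many relatively open polyhedra $P$, each satisfying $\int\inf_{x\in P}h(\omega,x)\,d\mu(\omega)>\lambda$.*

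*Proof* Let $\gamma$ be the left side of (5). Since $x+tu=t(u+x/t)$, we have $\gamma\le f^{qx}(u)$. Conversely, take $x_k=t_kv_k$ with $t_k\to+\infty$, $v_k\to u$ and $f(x_k)\to\gamma$. By Lemma 2.1(b) we may assume that $x_k\in P_k(W)$ for some frame $W$. Then $f^W\le\gamma$, and $w_0=(u/\|u\|,0)$ by (2). Theorem 2.2(c) gives $f^{qx}(u)\le\gamma$.

For the second equality, only rays contained in $K$ matter. On such a ray, $z(\omega)=\lim_th(\omega,x+tu)$ exists, because each $h_l(\omega,x+tu)$ is eventually monotone. By Fatou's lemma, $\int z\,d\mu\le\sup_{t\ge0}f(x+tu)$. Suppose now that $z$ is integrable. Quasiconvexity of an $h_l(\omega,\cdot)$ whose limit is $z(\omega)$ gives
$$h(\omega,x+tu)\le z(\omega)+\sum_lh_l(\omega,x),\qquad t\ge0.$$
Hence $f(x+tu)\to\int z\,d\mu$. Moving the initial point along the ray, we obtain $f^{qx}(u)\le\int z\,d\mu$. This proves (5).

(a)⇒(c). If $w_0=(u,0)$, then $\int h^Wd\mu\ge f^{qx}(u)>\lambda$ by Theorem 2.2. Choose $k(W)$ with $\int g^W_{k(W)}d\mu>\lambda$. For every other frame, choose $k(W)$ so that $P_{k(W)}(W)$ is bounded. Apply Lemma 2.1(a), and enclose the bounded members of the cover in a ball.

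(c)⇒(b). Outside the ball, $f$ is at least the smallest of finitely many numbers greater than $\lambda$.

(b)⇒(a). Every ray leaves $S_{\lambda'}(f)$, so $f^{qx}(u)\ge\lambda'$. □

We come to the main result.

**Theorem 3.2** *Assume* (H), *and let $f$ be lsc. The following assertions are equivalent:*

(a) $f^{qx}(u)>\inf f$ *for all $u\neq0$;*

(b) *$S_\lambda(f)$ is compact for some $\lambda>\inf f$;*

(c) *there is $\varepsilon>0$ such that $\operatorname{argmin}(f+\eta)$ is nonempty and compact for every lsc function $\eta:\mathbb R^n\to[-\varepsilon,\varepsilon]$;*

(d) *for each $u\ne0$ there is $\delta>0$ such that $f-\delta\arctan\langle u,\cdot\rangle$ has a minimizer.*

*They imply*

(e) *$\operatorname{argmin}f$ is nonempty and compact.*

*If the sublevel sets of $f$ are connected, all five assertions are equivalent.*

*Proof* (a)⇔(b) is Theorem 3.1 at the level $\alpha=\inf f$, since the sublevel sets are closed.

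(b)⇒(c). Take $\varepsilon=(\lambda-\alpha)/3$. Then $\inf(f+\eta)\le\alpha+\varepsilon$. The closed set $S_{\alpha+2\varepsilon}(f+\eta)$ is therefore nonempty, and it is contained in $S_\lambda(f)$. Weierstrass' theorem applies.

Clearly (c) implies (d) and (e).

(d)⇒(a). Suppose that $f^{qx}(u)=\alpha$ for some $u\ne0$, and let $\delta>0$. There are rays with direction $u$ on which $\sup f$ is arbitrarily close to $\alpha$. Hence the infimum of $f-\delta\arctan\langle u,\cdot\rangle$ is $\alpha-\delta\pi/2$. Every value of this function is larger, which contradicts (d).

Finally, assume (e) and connectedness. Take an open ball containing $\operatorname{argmin}f$. By lower semicontinuity, there is $\lambda>\alpha$ such that $f>\lambda$ on its boundary sphere. The connected set $S_\lambda(f)$ meets the ball and misses the sphere, so it lies in the ball. This gives (b). □

*Remark 3.1* Theorem 3.2 contains Theorem 2.1. Let $\varphi$ be proper, lsc and quasiconvex. Take $\Omega$ to be one point, $K=\operatorname{dom}\varphi$ and $f=e^\varphi$. Then $\operatorname{argmin}\varphi$ is nonempty and compact if and only if $\varphi^{qx}(u)>\inf\varphi$ for all $u\ne0$, which is the criterion of [5]. We check that it is equivalent to (1).

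If $\varphi^{qx}(u)=\inf\varphi$, every closed convex set $S_\lambda(\varphi)$ with $\lambda>\inf\varphi$ has $u$ as a recession direction. Hence $\varphi(x+tu)\le\varphi(x)$ for all $x$ and all $t\ge0$, and (1) fails at $u$.

If the criterion holds, there is a minimizer $\bar x$, so $\varphi^\infty\ge0$. Given $u\ne0$, some $s>0$ satisfies $\varphi(\bar x+su)>\varphi(\bar x)$. Quasiconvexity gives $\varphi(\bar x+(s+t)u)\ge\varphi(\bar x+su)$ for all $t>0$, and (1) follows.

The next example is in general neither quasiconvex nor continuous.

*Example 3.1* Let $\mu$ be a complete probability measure, and let $C(\omega)\subseteq\mathbb R^n$ be closed convex sets with product measurable graph. The function $f(x)=\mu\{\omega:x\notin C(\omega)\}$ is lsc and satisfies (H). By (5), condition (a) of Theorem 3.2 reads
$$\sup_x\mu\{\omega:\ x+tu\in C(\omega)\text{ for all large }t\}<\sup_x\mu\{\omega:\ x\in C(\omega)\},\qquad\forall\,u\ne0.$$
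It thus characterizes the stable existence of a compact set of points that are covered with maximal probability.

The following examples explain the form of Theorem 3.2.

*Example 3.2* (i) Condition (1) is not sufficient under (H), because it compares only points of the same line. Let $\bar x=(0,3)$ and
$$f(x)=\min\{e^{-x_1}+|x_2|,\ 1+\|x-\bar x\|\}.$$
We have $f\ge0$, $f(\bar x)=1$ and $\liminf_{t\to+\infty}f(\bar x+tu)\ge3$ for all $u\ne0$. So (1) holds, but the infimum $0$ is not attained.

(ii) Without connectedness, (e) cannot be decided from the infimum and the behavior at infinity. The functions $\min\{e^x,e^{-x}\}$ and $\min\{e^x,e^{-x},|x|\}$ satisfy (H), have infimum $0$, and coincide for $|x|\ge1$. The first has no minimizer and the second has exactly one.

(iii) The lower bound on the integrand cannot be dropped, even for two summands. On $K=\{x\in\mathbb R^2:x_1\ge1,\ x_2\ge x_1^2\}$, add the continuous quasiconvex function $(x_2/x_1)^2$ and the linear function $-x_2$:
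$$f(x)=\frac{x_2(x_2-x_1^2)}{x_1^2}\ge0.$$
Every ray in $K$ has direction $(0,1)$, and $f\to+\infty$ along it. Hence $f^{qx}(u)=+\infty$ for all $u\ne0$. Yet $\operatorname{argmin}f$ is an unbounded arc of a parabola.

### 3.2 Characterizing the Limits of Minimizing Sequences

Theorem 3.2 gives no information on minimizing sequences when its conditions fail. For convex functions, minimizers at infinity are studied in [11]. Related phenomena occur for likelihoods of exponential families [15] and for halfspace depth, where an infimum of measures is attained at a flag halfspace [16]. We show that under (H) a nonempty compact set of generalized solutions always exists in $L^1=L^1(\mu)$.

Define $H:K\to L^1$ by $H(x)=h(\cdot,x)$, and put
$$\mathcal M:=\Big\{h^W:\ W\text{ is a frame and }\int h^Wd\mu=\inf f\Big\}.$$

**Theorem 3.3** *Assume* (H). *Then $\mathcal M$ is a nonempty norm compact subset of $L^1$. Every minimizing sequence of $f$ in $K$ has a subsequence $\{x_k\}$ such that $H(x_k)$ converges in norm to an element of $\mathcal M$, and every element of $\mathcal M$ is obtained in this way.*

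*Proof* Given a minimizing sequence, pass to a subsequence with $x_k\in P_k(W)$ for all $k$. Then $\alpha\le f^W\le\lim_k f(x_k)=\alpha$. By Theorem 2.2(a), $h^W\in\mathcal M$. Both $H(x_k)$ and $h^W$ majorize $g_k^W$, and $\int g_k^Wd\mu\to\alpha$. Therefore
$$\|H(x_k)-h^W\|_1\le\Big(f(x_k)-\int g_k^Wd\mu\Big)+\Big(\alpha-\int g_k^Wd\mu\Big)\to0.$$

Now let $z_i\in\mathcal M$, $i\in\mathbb N$. Theorem 2.2(b) gives $x_i\in K$ and $G_i\ge\max\{H(x_i),z_i\}$ with $\int G_i\,d\mu<\alpha+1/i$. Since $f(x_i)\ge\alpha$, the sequence $\{x_i\}$ is minimizing and $\|H(x_i)-z_i\|_1<2/i$. By the first part, a subsequence of $\{z_i\}$ converges to an element of $\mathcal M$. This proves compactness. A constant sequence $\{z_i\}$ yields the last assertion. □

In particular, $\inf f=\min_W\int h^Wd\mu$, where each $h^W$ is an iterated limit of order at most $n$. All $n$ limits may be needed. For convex functions this was observed in [11, Sect. 16.1]; here is a simple instance.

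*Example 3.3* Let $f(x)=e^{-x_n}$ on $K=\{x:x_i\ge x_{i+1}^2,\ 1\le i<n\}$. If $f^W=0$, there are $x^k\in K\cap P_k(W)$ with $x_n^k\to+\infty$. Then $x_i^k/x_{i+1}^k\to+\infty$ for $i<n$, so no nonzero affine function vanishes at all the $x^k$. Hence $W$ spans $\mathbb R^{n+1}$, and its order is $n$.

Theorems 3.2 and 3.3 both fail in infinite dimension.

*Example 3.4* Let $\Omega=\{0,1\}^{\mathbb N}$ carry the completed fair coin measure, and let $K=\{x\in\ell^2:\sum_k2^{-k}x_k=1\}$. Put $h(\omega,x)=0$ if $x_k=0$ whenever $\omega_k=0$, and $h(\omega,x)=1$ otherwise. Each $h(\omega,\cdot)$ is lsc and quasiconvex on $K$. We have $f(x)=1-2^{-s(x)}$, where $s(x)\in\mathbb N\cup\{+\infty\}$ is the number of nonzero coordinates of $x$.

Thus $\inf f=\frac12$, and $\operatorname{argmin}f=\{2^ke_k:k\in\mathbb N\}$ is unbounded. Every ray in $K$ contains a point with $s(x)\ge2$, so $f^{qx}(u)\ge\frac34$ for $u\ne0$. Moreover, the functions $H(2^ke_k)=1-\omega_k$ are at mutual distance $\frac12$ in $L^1$.

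### 3.3 Closedness of Images via Quasiconvex Integrands

Sufficient conditions for closedness of the image under finitely many continuous quasiconvex functions are given in [3,5]. We allow infinitely many components. We begin with the upper image
$$U:=H(K)+L^1_+,$$
for which we obtain an exact condition without any continuity. This also yields existence of minimizers when the solution set may be unbounded. Although $U$ need not be convex, its weak and norm closures agree.

**Theorem 3.4** *Assume* (H). *The norm closure and the weak closure of $U$ both equal*
$$U^*:=\{h^W:\ W\text{ is a frame},\ h^W\in L^1\}+L^1_+.$$
*Moreover, the following assertions are equivalent:*

(a) *$U$ is closed in norm, or equivalently weakly;*

(b) *for every frame $W$ with $h^W\in L^1$, there is $x\in K$ with $h(\cdot,x)\le h^W$ almost everywhere;*

(c) *for every $g\in L^1$, the function $x\mapsto\int(h(\omega,x)-g(\omega))^+d\mu(\omega)$ attains its infimum on $K$.*

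*In that case $\operatorname{argmin}f\ne\emptyset$.*

*Proof* The function $G$ in Theorem 2.2(b) belongs to $U$ and satisfies $\|G-h^W\|_1<\varepsilon$. Hence $U^*$ is contained in the norm closure of $U$.

Let $g\in L^1\setminus U^*$. For each frame $W$, the inequality $h^W\le g$ fails on a set of positive measure. So there are $k(W)\in\mathbb N$, $A_W\in\mathcal A$ and $c_W\in\mathbb R$ with
$$\int_{A_W}g\,d\mu<c_W<\int_{A_W}g^W_{k(W)}\,d\mu.$$
Let $W_1,\dots,W_N$ give a finite cover as in Lemma 2.1(a). The set
$$\Big\{g'\in L^1:\ \int_{A_{W_i}}g'\,d\mu<c_{W_i},\ \ i=1,\dots,N\Big\}$$
is a weak neighborhood of $g$. It misses $U$, because each element of $U$ majorizes some $g^{W_i}_{k(W_i)}$. This proves the formula for both closures, and with it (a)⇔(b).

(b)⇒(c). Denote the function in (c) by $\phi$; it is finite on $K$. Take a minimizing sequence for $\phi$. After passing to a subsequence, $x_k\in P_k(W)$ for all $k$. Since $\int(g_k^W-g)^+d\mu\le\phi(x_k)$, monotone convergence gives
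$$\int(h^W-g)^+d\mu\le\inf_K\phi<+\infty.$$
Thus $h^W\in L^1$, and the point provided by (b) minimizes $\phi$.

(c)⇒(a). If $g\in\operatorname{cl}U$, then $\inf_K\phi=0$. A minimizer $x$ satisfies $H(x)\le g$, so $g\in U$.

The last assertion is (c) with $g=0$. □

For the image itself, formula (5) gives a condition on rays.

**Corollary 3.1** *Assume* (H), *with $K$ closed and $H:K\to L^1$ continuous. Let $L$ be a subspace such that $K+L=K$ and $H(x+u)=H(x)$ for all $x\in K$, $u\in L$. If $f^{qx}(u)=+\infty$ for all $u\in L^\perp\setminus\{0\}$, then $H(K)$ is closed.*

*Proof* Let $H(x_k)\to g$. We may take $x_k\in K\cap L^\perp$. The numbers $f(x_k)=\|H(x_k)\|_1$ are bounded. If $\{x_k\}$ were unbounded, a subsequence would satisfy $\|x_k\|\to+\infty$ and $x_k/\|x_k\|\to u\in L^\perp\setminus\{0\}$. By (5), $f^{qx}(u)<+\infty$, a contradiction. Hence $\{x_k\}$ has a cluster point $\bar x\in K$, and $g=H(\bar x)$. □

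*Remark 3.2* In [3, Theorem 3.1], $K$ is closed and convex, and $F=(f_1,\dots,f_m)$ has finite, continuous, semistrictly quasiconvex components. Along each ray, every $f_j$ is assumed to be unbounded above or nonincreasing. It is also assumed that each cone
$$L_j=\{u\in K^\infty:\ f_j(x+tu)\le f_j(x),\ \forall\,x\in\mathbb R^n,\ \forall\,t\ge0\}$$
satisfies $L_j\subseteq-L_j$, where $K^\infty$ is the recession cone of $K$.

To recover that theorem, take $\Omega=\{1,\dots,m\}$, $h(j,x)=e^{f_j(x)}$ and $L=\bigcap_jL_j$. If $f^{qx}(u)<+\infty$, each $f_j$ is bounded above on a ray in $K$ with direction $u$. As its sublevel sets are closed and convex, $f_j$ is bounded above on all parallel rays, hence nonincreasing along them. Thus $u\in L$, and Corollary 3.1 shows that $H(K)$ is closed. So is $F(K)$, its preimage under the componentwise exponential.

## 4 Conclusions

The characterization by rays of nonempty compact solution sets extends from quasiconvex functions to lsc sums and integrals satisfying (H). In this larger class it characterizes the stable form of the property, and the property itself when the sublevel sets are connected. Examples show that the stability requirement, the lower bound on the integrand and the finite dimension cannot simply be removed. When the criterion fails, limits of order at most $n$ still provide a nonempty compact set of generalized solutions in $L^1$, and they determine the closure of the upper image. It remains to find useful conditions for integrands which have no integrable lower bound.
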